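\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\CB}{\mathcal C}
\allowdisplaybreaks

\title{Instance-optimal confidence bands for regression\\ under H\"older and gradient constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform confidence band for multivariate regression is built from averages over data-driven ellipsoidal cells. It is honest in finite samples over a given class of bounded functions. The class is defined by a H\"older condition of order $\alpha\le1$, or by confining the gradient to any closed convex set containing the origin. Assume a bounded convex feature space, a design density bounded from above and below, and a known bound on the error variance. Then, at every function in the class, the expected volume of the band is within a constant factor of the best that an honest band can achieve under Gaussian errors, even a band designed for that function. The factor does not depend on the convex set. For $\alpha<1$ the optimal volume has the minimax order at every function. For $\alpha=1$ in dimension $p\ge2$ it ranges from $(\log n/n)^{1/(p+2)}$ down to $(\log n/n)^{2/(p+3)}$.
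\end{abstract}

\section{Introduction}

Let $Y=m(X)+\varepsilon$ be a regression model with covariates in $\R^p$ and a regression function that need not be differentiable. We ask how narrow an honest confidence band can be at a given function $m$, and whether one band can be that narrow at all $m$ simultaneously.

\citet{NRT} have constructed histogram based bands which are asymptotically honest over H\"older classes of order $\alpha\in(0,1]$ in every dimension. They allow general partitions so that prior knowledge about the geometry of $m$ can be used in choosing the cells. The order of the width is nevertheless the same at all functions, and undersmoothing makes it slightly larger than the minimax rate $(\log n/n)^{\alpha/(2\alpha+p)}$. This leaves open how much knowledge of $m$ can be worth for honest inference, and whether cells chosen from the data can replace it.

Most optimality results for smoothness classes concern the worst case. For exact constants see \citet{Korostelev}, \citet{Donoho} and \citet{Gaiffas}. By results of \citet{Low} and \citet{GW}, the worst case order cannot be improved at functions in the interior of a H\"older ball. Adaptive bands therefore either remove functions from the class, as in \citet{GN} and \citet{PR}, or weaken the coverage requirement, as in \citet{CLM}. The smallest expected size of a confidence set at one parameter value was studied by \citet{Pratt}. For a single linear functional on a convex class, \citet{CL} and \citet{AK} describe it by a modulus of continuity, and the optimal interval in general depends on the targeted function. \citet{CLX} have found intervals at a point which are optimal up to a constant at every monotone or convex function of one variable. Bands which adapt under shape constraints are due to \citet{HS} and \citet{Duembgen} in one dimension, and to \citet{DMS} in several. We are not aware of a published band that is optimal at every member of a multivariate Lipschitz class, or under a general restriction on the gradient.

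We construct such a band. Besides the H\"older classes it covers every class of bounded functions of the form $\{\nabla m\in K\}$, where $K\ni0$ is closed and convex. This includes Lipschitz conditions in any norm, bounds on partial derivatives, monotonicity with respect to any closed convex cone, and all combinations of these. Honesty requires only a bound on the conditional error variance. If the feature space is bounded and convex and the design density is bounded from above and below, the expected volume at each $m$ is at most a constant times that of any honest band in the Gaussian model. Thus complete prior knowledge of $m$ is worth no more than a constant factor. The constant is uniform in $K$.

For the H\"older classes we also compute the order of the optimal volume. If $\alpha<1$, no function admits an improvement on the minimax order. If $\alpha=1$ and $p\ge2$, the optimal width is determined by the length of the segments on which $m$ nearly attains the Lipschitz bound. At the distance function of a compact hypersurface, for instance, the optimal volume has order $(\log n/n)^{2/(p+3)}$. This is the Lipschitz rate in dimension $(p-1)/2$. The cells that achieve it are needles perpendicular to the level sets.

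Intersecting bounds from many local averages is the method of \citet{Duembgen} and \citet{DKM}, and the scale dependent calibration goes back to \citet{DS}. The new ingredient is geometric. The best cell for a known $m$ is only star-shaped, and such cells are too numerous to be selected from data. For some $K$ this really prevents optimality at individual points. We prove that, on average over the feature space, convex cells do as well as the best star-shaped ones, up to a dimensional constant.

Section~\ref{sec:band} contains the construction and the main theorem, and Section~\ref{sec:strategy} explains the proof. The H\"older classes are treated in Section~\ref{sec:holder}. After the conclusion in Section~\ref{sec:conclusion}, the proofs follow in Section~\ref{sec:proofs}. The appendices contain the pointwise counterexample and a maximal inequality.

\section{Data-driven cells and confidence bands}\label{sec:band}

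We observe independent copies $(X_i,Y_i)_{i=1}^n$ of $(X,Y)$, where
\begin{equation}\label{eq:model}
Y=m(X)+\varepsilon,\qquad \E[\varepsilon|X]=0,\qquad \E[\varepsilon^2|X]\le\sigma^2
\end{equation}
for a known $\sigma>0$. The feature space $\X\subset\R^p$ is open, bounded and convex, and is scaled such that $\vol(\X)=1$. The density of $X$ may be unknown and satisfies
\begin{equation}\label{eq:design}
0<c_X\le f_X(\cdot)\le C_X<\infty\quad\text{on }\X.
\end{equation}
For given $B>0$ and $h\colon\R^p\to[0,\infty]$ the regression function belongs to
\[
\M=\big\{m\colon\X\to[-B,B]\text{ Borel}\;\big|\; m(x)-m(z)\le h(x-z)\text{ for all }x,z\in\X\big\}.
\]

\begin{ass}\label{ass:h}
One of the following holds.
\begin{itemize}
\item[(a)] $h(v)=\sup_{a\in K}\langle a,v\rangle$ for a closed convex set $K\subseteq\R^p$ with $0\in K$.
\item[(b)] $h(v)=L\|v\|^\alpha$ for some $L>0$ and $\alpha\in(0,1)$, with the Euclidean norm $\|\cdot\|$.
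\end{itemize}
\end{ass}

In case (a), a differentiable $m$ with $|m|\le B$ lies in $\M$ if and only if $\nabla m(x)\in K$ for all $x$. The set $K$ may be unbounded and may have empty interior.

\begin{example}
The Euclidean ball $K$ of radius $L$ gives the Lipschitz class. Together with (b) we obtain all classes considered by \citet{NRT}. A product of intervals gives lower and upper bounds on the partial derivatives. A cone $K$ gives the functions, possibly discontinuous, which increase in the directions of the dual cone. An example is monotonicity in the Loewner order when the covariate is a symmetric matrix.
\end{example}

Let $\mathcal A$ be the family of all closed ellipsoids. For $A\in\mathcal A$ with $N_A=\sum_{i=1}^n\I\{X_i\in A\}\ge1$ put
\[
j_A=\lfloor\log_2(n/N_A)\rfloor,\qquad s_A=\sqrt{2^{j_A}(j_A+1)/n},\qquad b=\sqrt{B^2+\sigma^2}.
\]
We use the cell average
\[
\widehat m_A=\frac1{N_A}\sum_{i:X_i\in A}[Y_i]_{b/s_A},\qquad [y]_\tau=\max\{-\tau,\min\{y,\tau\}\}.
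\]
The truncation is the usual protection against heavy tails. Lemma~\ref{lem:noise} provides a constant $C_p$, depending only on $p$, such that
\begin{equation}\label{eq:T}
T=\max_{A:N_A\ge1}\frac1{bs_A}\Big|\widehat m_A-\frac1{N_A}\sum_{i:X_i\in A}m(X_i)\Big|
\quad\text{satisfies}\quad \P\big(T>C_p(1+t)\big)\le e^{-t}
\end{equation}
for all $t\ge0$. For a level $1-\beta$ let $c(\beta)=C_p(1+\log(1/\beta))$. Every cell yields an upper and a lower bound for $m(x)$,
\begin{align*}
U_A^+(x)&=\widehat m_A+\frac1{N_A}\sum_{i:X_i\in A}h(x-X_i)+c(\beta)bs_A,\\
U_A^-(x)&=\widehat m_A-\frac1{N_A}\sum_{i:X_i\in A}h(X_i-x)-c(\beta)bs_A.
\end{align*}
At each point the band uses the best cells:
\[
\CB_n(x)=\Big[\max_{A:N_A\ge1}U_A^-(x),\ \min_{A:N_A\ge1}U_A^+(x)\Big]\cap[-B,B].
\]
For fixed $p$ the ellipsoids cut out only polynomially many subsets of the sample. We write $|I|$ for the length of an interval $I$, with $|\emptyset|=0$.

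To define the benchmark, let $P_g$ and $E_g$ denote probability and expectation in the Gaussian model with regression function $g$. In this model the design density is $f_X$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$. A \emph{competitor} is a jointly measurable family of data-dependent intervals $\CB(x)$, $x\in\X$, such that
\[
\inf_{g\in\M}P_g\big(g(x)\in\CB(x),\ \forall x\in\X\big)\ge1-\beta.
\]
For $q\ge1$ set
\[
R_{n,q}(m)=\inf_{\CB\text{ competitor}}E_m\int_\X|\CB(x)|^q\,dx.
\]
The infimum is taken separately for each $m$, so the competitor may be tailored to $m$ and $f_X$. In particular, $R_{n,1}(m)$ is the smallest expected volume of an honest band at $m$.

\begin{thm}\label{thm:main}
Grant \eqref{eq:model}, \eqref{eq:design} and Assumption~\ref{ass:h}, and let $\beta\in(0,1/2)$. For all $n\ge1$ and all $m\in\M$,
\begin{equation}\label{eq:honest}
\P\big(m(x)\in\CB_n(x),\ \forall x\in\X\big)\ge1-\beta,
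\end{equation}
and for every $q\in[1,2)$,
\begin{equation}\label{eq:optimal}
\E\int_\X|\CB_n(x)|^q\,dx\le C\,R_{n,q}(m).
\end{equation}
For $q\in[2,\infty)$, \eqref{eq:optimal} holds with an additional factor $(\log(en))^{q/2}$. In case (a) the constant $C$ depends only on $p,q,\beta,c_X,C_X$ and $B/\sigma$. In case (b) it may also depend on $\alpha$, $L/\sigma$ and $\X$.
\end{thm}

Coverage holds on the event $\{T\le c(\beta)\}$, which does not involve $h$. One may therefore report the bands for many constraints, say for a range of Lipschitz constants, without any correction for multiplicity.

The integral in \eqref{eq:optimal} is essential. Call a data-dependent interval $I$ \emph{honest at $x$} if $P_g(g(x)\in I)\ge1-\beta$ for all $g\in\M$. At a fixed point, every such interval may lose a power of $n$ against a tailored competitor.

\begin{prop}\label{prop:counter}
Let $\X=(-\frac12,\frac12)^3$, $f_X=1$, $B=\sigma=1$, $\beta\in(0,1/2)$ and $K=\{(t,y)\in\R\times\R^2:t\ge\|y\|\}$. There is a constant $C$ such that, for all large $n$, some finite set $\M_n\subset\M$ has the following properties.
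\begin{itemize}
\item[(i)] For each $m\in\M_n$ some competitor satisfies $E_m|\CB(0)|\le Cn^{-1/24}$.
\item[(ii)] Every interval $I$ which is honest at $0$ satisfies $\max_{m\in\M_n}E_m|I|\ge\frac12-\beta$.
\end{itemize}
\end{prop}

\section{Proof strategy}\label{sec:strategy}

Dividing $Y$, $h$ and $B$ by $\sigma$, we assume $\sigma=1$ here and in all proofs. The symbols $\lesssim$ and $\asymp$ hide constants with the dependence allowed in the result under discussion. Fix $m\in\M$ and consider the slack in the constraint,
\[
d(x,z)=h(x-z)-m(x)+m(z)\in[0,\infty].
\]
It plays the role of the bias, because \eqref{eq:T} gives
\begin{equation}\label{eq:decomp}
\Big|U_A^+(x)-m(x)-\frac1{N_A}\sum_{i:X_i\in A}d(x,X_i)-c(\beta)bs_A\Big|\le Tbs_A
\end{equation}
whenever $U_A^+(x)$ is finite. Since $h$ is subadditive,
\begin{equation}\label{eq:triangle}
d(x,y)\le d(x,z)+d(z,y).
\end{equation}
In case (a) the function $h$ is also positively homogeneous and convex. As $m(z)$ cancels on the right-hand side of \eqref{eq:triangle}, we then have
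\begin{gather}
d(x,y)=d(x,z)+d(z,y)\quad\text{for all $z$ in the segment }[x,y],\label{eq:additive}\\
z\mapsto d(x,z)+d(z,y)\quad\text{is convex on }\X.\label{eq:convex}
\end{gather}

The stochastic error of a cell of volume $v\in(0,1]$ has the order
\[
s(v)=\sqrt{\frac{\log(e/v)}{nv}},
\]
and we put $s(0)=\infty$. This function is strictly decreasing, and
\begin{equation}\label{eq:scaling}
s(v/\lambda)\le\lambda s(v)\qquad\text{for }\lambda\ge1.
\end{equation}
With knowledge of $m$ one would average over one of the sets
\[
S(x,\delta)=\{z\in\X:d(x,z)\le\delta\},
\]
whereas our band uses ellipsoids. Let $\mathcal A_0$ be the countable family of ellipsoids in $\X$ with rational parameters. The two resulting precisions are the Borel functions
\begin{align*}
\omega(x)&=\min\Big\{B-m(x),\ \inf_{\delta>0}\max\big\{\delta,\ s(\vol S(x,\delta))\big\}\Big\},\\
\rho(x)&=\min\Big\{B-m(x),\ \inf_{A\in\mathcal A_0}\max\big\{\operatorname*{ess\,sup}_{z\in A}d(x,z),\ s(\vol A)\big\}\Big\}.
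\end{align*}
These objects belong to the upper boundary of the band and are also written $S^+,\omega^+,\rho^+$. Replacing $(m,h)$ by $(-m,h(-\,\cdot))$ gives their counterparts $S^-,\omega^-,\rho^-$ for the lower boundary. This replacement preserves Assumption~\ref{ass:h}, so it suffices to treat one sign.

The band attains the precision $\rho$, and no competitor improves on $\omega$.

\begin{prop}\label{prop:upper}
Under the assumptions of Theorem~\ref{thm:main}, $\E|\CB_n(x)|^q\lesssim\rho^+(x)^q+\rho^-(x)^q$ for all $x\in\X$ and $q\ge1$.
\end{prop}

\begin{prop}\label{prop:lower}
Under the assumptions of Theorem~\ref{thm:main}, case (a), we have $\int_\X\omega^q\lesssim R_{n,q}(m)$ for $q\in[1,2)$, and $\int_\X\omega^q\lesssim(\log(en))^{q/2}R_{n,q}(m)$ for $q\ge2$.
\end{prop}

It remains to compare $\rho$ with $\omega$. By \eqref{eq:additive} the set $S(x,\delta)$ is star-shaped about $x$. It may consist of many thin spikes and contain no convex set of comparable volume. The next theorem shows that this cannot happen at too many points.

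\begin{thm}\label{thm:convex}
Grant Assumption~\ref{ass:h}(a) and let $\delta>0$. Let $\Gamma\subseteq\X^2$ and $G\subseteq\X$ be Borel sets of positive volume such that $d(x,y)\le\delta$ and $[x,y]\subseteq G$ for all $(x,y)\in\Gamma$. Then there are a point $x$, which is the first coordinate of a pair in $\Gamma$, and a convex set $H\subseteq S(x,2\delta)$ with
\[
\vol(H)\ge c_p\frac{\vol(\Gamma)}{\vol(G)}.
\]
The constant $c_p>0$ depends only on $p$.
\end{thm}

If $\vol(\Gamma)/\vol(G)$ is large, many segments of $\Gamma$ pass through a typical point of $G$. We travel along one of them and repeatedly change to another, each time in a direction that the path has explored little. The total slack stays below $2\delta$. By \eqref{eq:convex}, the whole convex hull of the path then has small slack. Exchanging crossing rays is familiar from Monge's transport problem, see \citet{EG}, and counting segments through a point resembles the bush argument of \citet{Bourgain}.

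A good-$\lambda$ argument in the sense of \citet{BG} turns Theorem~\ref{thm:convex} into the required comparison.

\begin{cor}\label{cor:compare}
Under Assumption~\ref{ass:h}(a), $\int_\X\rho^q\le C\int_\X\omega^q$ for every $q\in[1,\infty)$, where $C$ depends only on $p$ and $q$.
\end{cor}

\section{Illustration for H\"older classes}\label{sec:holder}

Let $h(v)=L\|v\|^\alpha$, $n\ge2$ and $\beta\in(0,1/2)$, and grant \eqref{eq:model} and \eqref{eq:design}. The constants in the next two theorems may depend on the parameters of the model and on $\X$, but not on $n$, $m$ or $x$. Below Lipschitz regularity all functions are equally difficult, including those on the boundary of the class.

\begin{thm}\label{thm:rough}
Let $\alpha\in(0,1)$ and $q\ge1$. For every $m\in\M$,
\[
\E\int_\X|\CB_n(x)|^q\,dx\lesssim R_{n,q}(m)\asymp\Big(\frac{\log n}n\Big)^{q\alpha/(2\alpha+p)}.
\]
\end{thm}

For $\alpha=1$ we measure how far from $x$ the Lipschitz bound remains almost attained:
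\[
\ell^\pm(x,\delta)=\sup\big\{\|z-x\|:z\in\X,\ \pm(m(x)-m(z))\ge L\|z-x\|-\delta\big\}.
\]
With $\ell=\min\{\ell^+,\ell^-\}$ define
\[
w_n(x)=\inf\Big\{\delta>0:\ \delta^{(p+3)/2}\,\ell(x,\delta)^{(p+1)/2}\ge\frac{\log n}n\Big\}.
\]
Since $\min\{\delta,1\}\lesssim\ell(x,\delta)\lesssim1$, we always have
\begin{equation}\label{eq:range}
\Big(\frac{\log n}n\Big)^{2/(p+3)}\lesssim w_n(x)\lesssim\Big(\frac{\log n}n\Big)^{1/(p+2)}.
\end{equation}

\begin{thm}\label{thm:lip}
Let $\alpha=1$, $p\ge2$ and $m\in\M$ with $|m|\le B/2$. Then
\[
R_{n,1}(m)\asymp\int_\X w_n(x)\,dx\qquad\text{and}\qquad\E|\CB_n(x)|\lesssim w_n(x)\quad\text{for all }x\in\X.
\]
Every interval $I$ which is honest at $x$ satisfies $E_m|I|\gtrsim(\log n)^{-2/(p+3)}w_n(x)$.
\end{thm}

In this setting the band is thus also optimal at every single point, up to a logarithmic factor.

\begin{example}
Let $m$ be affine with $\|\nabla m\|=(1-\vartheta)L$ for some $\vartheta\in[0,1]$. At a fixed distance from the boundary of $\X$ we have $\ell(x,\delta)\asymp\min\{\delta/\vartheta,1\}$. Hence
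\[
w_n(x)\asymp\vartheta^{(p+1)/(2p+4)}\Big(\frac{\log n}n\Big)^{1/(p+2)}+\Big(\frac{\log n}n\Big)^{2/(p+3)},
\]
which interpolates between the two sides of \eqref{eq:range}.
\end{example}

The fastest rate does not require differentiability.

\begin{cor}\label{cor:distance}
Let $Z\subset\R^p$ be a nonempty compact set such that $\vol\{x\in\R^p:\dist(x,Z)\le t\}=\mathcal O(t)$ as $t\downarrow0$. In the setting of Theorem~\ref{thm:lip} let $m=L\dist(\cdot,Z)+\mathrm{const}$. Then, with constants that may depend on $Z$,
\[
\E\int_\X|\CB_n(x)|\,dx\lesssim R_{n,1}(m)\asymp\Big(\frac{\log n}n\Big)^{2/(p+3)}.
\]
\end{cor}

The condition holds for compact subsets of finite unions of Lipschitz hypersurfaces. Nothing is assumed about the set on which $m$ fails to be differentiable. The band does not use $Z$, nor the fact that $m$ is a distance function, and it remains honest over the entire Lipschitz class.

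\section{Conclusion}\label{sec:conclusion}

Under a known H\"older condition or convex gradient constraint, and under \eqref{eq:model} and \eqref{eq:design}, selecting ellipsoidal cells from the data gives an honest band whose expected volume has the optimal order at every function. The gain over the minimax rate can be polynomial for Lipschitz functions, and it is at most a constant factor for H\"older exponents below one.

The constants, including the critical value, have not been optimized, and a practical implementation would need a smaller family of cells. For $q\ge2$ we have not determined how much of the logarithmic factor in Theorem~\ref{thm:main} is necessary in case (a).

\section{Proofs}\label{sec:proofs}

We repeatedly use the following consequence of the theorem of \citet{John}: every convex set $H\subseteq\X$ of positive volume contains some $A\in\mathcal A_0$ with
\begin{equation}\label{eq:john}
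\vol(A)\ge\tfrac12p^{-p}\vol(H).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event $\{T\le c(\beta)\}$, inequality \eqref{eq:decomp} and $d\ge0$ give $U_A^+(x)\ge m(x)$ for all $A$ and $x$. In the same way $U_A^-(x)\le m(x)$. So \eqref{eq:honest} follows from \eqref{eq:T}. In case (a) the bounds on the width follow from Proposition~\ref{prop:upper}, Corollary~\ref{cor:compare} and Proposition~\ref{prop:lower}, applied to both signs. In case (b) they follow from Theorem~\ref{thm:rough} for $n\ge2$, and from \eqref{eq:parametric} below for $n=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $U(x)=\min\{B,\min_AU_A^+(x)\}$. It suffices to show $\E(U(x)-m(x))_+^q\lesssim\rho(x)^q$. Clearly $U(x)-m(x)\le B-m(x)\le2B$.

Fix $A\in\mathcal A_0$ with volume $v$, and $\delta$ such that $s(v)\le\delta$ and $d(x,\cdot)\le\delta$ almost everywhere on $A$. If $N_A\ge c_Xnv/2$, then $s_A\le\sqrt2\,s(N_A/n)\lesssim\delta$ by \eqref{eq:scaling}. On this event \eqref{eq:decomp} gives $U(x)-m(x)\lesssim(1+T)\delta$ almost surely. By Chernoff's bound the complementary event has probability at most $e^{-c_Xnv/8}\lesssim(nv)^{-q/2}\le\delta^q$. Since $\E T^q\lesssim1$ by \eqref{eq:T}, we obtain $\E(U(x)-m(x))_+^q\lesssim\delta^q$. Now take the infimum over $A$ and $\delta$.
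\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex} and its corollary}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Put $a=\vol(\Gamma)/\vol(G)$. For $\gamma=(x,y)\in\Gamma$ write $v(\gamma)=y-x$ and $\gamma(t)=x+tv(\gamma)$. For each $t\in[0,1]$, the map $\gamma\mapsto(\gamma(t),v(\gamma))$ preserves volume and sends $\Gamma$ into $G\times\R^p$.

\emph{Step 1: Segments with many crossings.} For $j\ge1$ write $\gamma\sim_j\gamma'$ if $\gamma(2^{-j})=\gamma'(2^{-j})$ and if the label
\[
\big\lfloor2^jd\big(\gamma(2^{-j}),\gamma(1)\big)/\delta\big\rfloor
\]
is the same for $\gamma$ and $\gamma'$. By \eqref{eq:additive} the label lies in $\{0,\dots,2^j\}$. Set $\Gamma_0=\Gamma$, and let $\Gamma_j$ consist of all $\gamma\in\Gamma_{j-1}$ with
\begin{equation}\label{eq:fibre}
\vol\{v(\gamma'):\gamma'\in\Gamma_{j-1},\ \gamma'\sim_j\gamma\}\ge4^{-j-1}a.
\end{equation}
By Fubini's theorem $\Gamma_j$ is a Borel set and
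\[
\vol(\Gamma_{j-1}\setminus\Gamma_j)\le(2^j+1)\vol(G)\,4^{-j-1}a\le2^{-j-1}\vol(\Gamma).
\]
Hence $\Gamma_N\ne\emptyset$ for every $N$.

\emph{Step 2: A path with small slack.} Take $\gamma_{N+1}\in\Gamma_N$. For $j=N,\dots,1$, given $\gamma_{j+1}\in\Gamma_j$, choose $\gamma_j\in\Gamma_{j-1}$ with $\gamma_j\sim_j\gamma_{j+1}$. The number $N$ and these choices are specified in Step~3. Write $v_j=v(\gamma_j)$, $y_j=\gamma_j(1)$ and
\[
x=z_{N+1}=\gamma_{N+1}(0),\qquad z_j=\gamma_{j+1}(2^{-j})\quad\text{for }0\le j\le N.
\]
For $1\le j\le N+1$ the points $z_j$, $z_{j-1}$, $y_j$ lie on $\gamma_j$ in this order, and $z_0=y_1$. Thus \eqref{eq:additive} and the equality of the labels yield
\begin{align*}
\sum_{j=1}^{N+1}d(z_j,z_{j-1})&=\sum_{j=1}^{N+1}\big(d(z_j,y_j)-d(z_{j-1},y_j)\big)\\
&=d(x,y_{N+1})+\sum_{j=1}^N\big(d(z_j,y_j)-d(z_j,y_{j+1})\big)\le\delta+\sum_{j=1}^N2^{-j}\delta\le2\delta.
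\end{align*}
The set $H=\{z\in\X:d(x,z)+d(z,z_0)\le2\delta\}$ therefore contains all $z_j$, by \eqref{eq:triangle}. It is convex by \eqref{eq:convex}, and it is contained in $S(x,2\delta)$.

\emph{Step 3: Choice of the directions.} Let $\xi>0$ and define matrices and numbers
\[
M_{N+1}=\xi I_p,\qquad M_j=M_{j+1}+16^{-j}v_jv_j^\top,\qquad D_j=(\det M_j)^{1/2}.
\]
The ellipsoid $\{v:v^\top M_{j+1}^{-1}v\le u^2\}$ has volume $\kappa_pu^pD_{j+1}$, where $\kappa_p$ is the volume of the unit ball. For $u^p=4^{-j-2}a/(\kappa_pD_{j+1})$ it cannot contain the set in \eqref{eq:fibre} with $\gamma=\gamma_{j+1}$. We choose $\gamma_j$ such that $v_j$ lies outside this ellipsoid. Then
\[
D_j^2=D_{j+1}^2\big(1+16^{-j}v_j^\top M_{j+1}^{-1}v_j\big)\ge16^{-j}u^2D_{j+1}^2.
\]
With a constant $C>0$ depending only on $p$, this gives
\[
\log(D_j/a)\ge(1-1/p)\log(D_{j+1}/a)-Cj.
\]
Since $\sum_{j\ge1}j(1-1/p)^{j-1}=p^2$, iteration leads to
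\begin{equation}\label{eq:iterate}
\log(D_1/a)\ge(1-1/p)^N\log(\xi^{p/2}/a)-Cp^2.
\end{equation}

Put $c=e^{-Cp^2-1}$. First fix $\xi$ so small that $\det(\xi I_p+M)\le\det M+c^2a^2/2$ for all positive semidefinite $M$ of norm at most $\diam(\X)^2$. Then fix $N\ge p$ so large that \eqref{eq:iterate} implies $D_1\ge ca$. The increments of the path are $u_j=z_{j-1}-z_j=2^{-j}v_j$ for $1\le j\le N$, so that $M_1=\xi I_p+\sum_{j=1}^N4^{-j}u_ju_j^\top$. The Cauchy--Binet formula shows
\[
\frac{c^2a^2}2\le\det\Big(\sum_{j=1}^N4^{-j}u_ju_j^\top\Big)\le\max_{j_1<\dots<j_p}\det(u_{j_1},\dots,u_{j_p})^2.
\]
Insert $u_j=(z_{j-1}-x)-(z_j-x)$ and expand. Each determinant on the right becomes a sum of $2^p$ terms. The modulus of each term is $p!$ times the volume of a simplex with vertices in $H$. Hence $ca/\sqrt2\le2^pp!\vol(H)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Since $h\ge0$, we have $m(z)-m(x)\le d(x,z)$. Together with \eqref{eq:triangle} this implies
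\begin{equation}\label{eq:rholip}
\rho(x)\le\rho(z)+d(x,z).
\end{equation}
For $\delta>0$ and $\eta\in(0,1)$ let $F=\{\rho>4\delta,\ \omega<\eta\delta\}$ and $G=\{\rho>3\delta\}$. We claim that
\begin{equation}\label{eq:goodlambda}
\vol(F)\le C'\eta\vol(G)
\end{equation}
with $C'\ge1$ depending only on $p$.

Suppose $\vol(F)>0$. For $x\in F$ we have $B-m(x)>4\delta$, so $\omega(x)<\eta\delta$ forces $s(\vol S(x,\delta))<\eta\delta$. Consequently there is $v_0\in(0,1)$ with $s(v_0)=\eta\delta$, and
\[
\Gamma=\{(x,y):x\in F,\ y\in S(x,\delta)\}
\]
has volume at least $v_0\vol(F)$. By \eqref{eq:additive} and \eqref{eq:rholip} all segments of $\Gamma$ lie in $G$. Theorem~\ref{thm:convex} and \eqref{eq:john} provide $x\in F$ and $A\in\mathcal A_0$ with $A\subseteq S(x,2\delta)$ and $\vol(A)\ge v_0/\lambda$, where $\lambda=C'\vol(G)/\vol(F)\ge1$. By \eqref{eq:scaling},
\[
4\delta<\rho(x)\le\max\{2\delta,s(\vol A)\}\le\max\{2\delta,\lambda\eta\delta\}.
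\]
Thus $\lambda\eta>1$, which is \eqref{eq:goodlambda}.

We have shown $\vol\{\rho>4\delta\}\le\vol\{\omega\ge\eta\delta\}+C'\eta\vol\{\rho>3\delta\}$ for all $\delta>0$. Integration against $q\delta^{q-1}d\delta$ gives
\[
4^{-q}\int\rho^q\le\eta^{-q}\int\omega^q+C'\eta\,3^{-q}\int\rho^q.
\]
As $\rho\le2B$, the last term can be absorbed on the left for $\eta=(3/4)^q/(2C')$.
\end{proof}

\subsection{Lower bounds}

For Borel functions $g_0,g_1,g_2\colon\X\to[-B,B]$ and $C_0=C_Xe^{4B^2}$ we have
\begin{equation}\label{eq:chi}
\int\frac{dP_{g_1}dP_{g_2}}{dP_{g_0}}=\Big(\int e^{(g_1-g_0)(g_2-g_0)}f_X\Big)^n\le\exp\Big(C_0n\int|g_1-g_0||g_2-g_0|\Big).
\end{equation}
The total variation distance is bounded by the square root of the $\chi^2$-divergence. Hence there is $c_1>0$ such that $n\int(g-m)^2\le c_1$ makes the distance between $P_g$ and $P_m$ at most $\frac12-\beta$. For such $g\in\M$, every interval $I$ which is honest at $x$ satisfies
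\begin{equation}\label{eq:twopoint}
P_m\big(|I|\ge|g(x)-m(x)|\big)\ge\tfrac12-\beta.
\end{equation}
Let $\delta=\min\{B,(c_1/n)^{1/2}\}$. Taking $g=\min\{m+\delta,B\}$ if $m(x)\le0$, and $g=\max\{m-\delta,-B\}$ otherwise, we find
\begin{equation}\label{eq:parametric}
E_m|I|^q\gtrsim n^{-q/2}\qquad\text{and hence}\qquad R_{n,q}(m)\gtrsim n^{-q/2}.
\end{equation}

For general $\delta>0$ and $x$ with $m(x)+\delta\le B$ we use the perturbation
\begin{equation}\label{eq:bump}
g_x(z)=\max\{m(z),\ m(x)+\delta-h(x-z)\}=m(z)+(\delta-d(x,z))_+.
\end{equation}
It belongs to $\M$ because $h$ is nonnegative and subadditive. Moreover, $g_x(x)=m(x)+\delta$ and $0\le g_x-m\le\delta\I_{S(x,\delta)}$. The class $\M$ is closed under finite maxima.

To recover the logarithm in $s$ we need many perturbations at once. Sparse mixtures were used for the average width of univariate bands by \citet{CLM}. Our perturbations may overlap, and \eqref{eq:spread} replaces disjointness.

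\begin{lem}\label{lem:mixture}
Let $\delta,v>0$, and let $F\subseteq\X$ be a Borel set of positive volume on which $m(x)+\delta\le B$ and $\vol S(x,\delta)\le v$. Suppose that for all Borel sets $D\subseteq\X$,
\begin{equation}\label{eq:spread}
\frac1{\vol(F)}\int_F\vol\big(S(x,\delta)\cap D\big)\,dx\le\frac{v+\vol(D)}\Lambda.
\end{equation}
If $\Lambda$ exceeds a constant $\Lambda_0(\beta)\ge1$ and $8C_0n\delta^2v\le\log\Lambda$, then every competitor satisfies
\[
E_m\vol\{x:|\CB(x)|\ge\delta\}\ge\tfrac14(1-2\beta)\vol(F).
\]
\end{lem}

\begin{proof}
Put $a=C_0n\delta^2v$ and $k=\lfloor\Lambda^{1/4}\rfloor$, so that $e^a\le\Lambda^{1/8}$. Let $x_0,\dots,x_k$ be independent and uniform on $F$. Set $g=\max_{1\le j\le k}g_{x_j}$ and $g^+=\max\{g,g_{x_0}\}$. Let $Q$ and $Q^+$ be the joint laws of $(x_0,\dots,x_k)$ and a sample from $P_g$ and $P_{g^+}$, respectively.

We first bound the $\chi^2$-divergence of the law of the sample under $Q$ from $P_m$. Let $g'$ be an independent copy of $g$. The set $D=\{g'\ne m\}$ has volume at most $kv$, and
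\[
C_0n\int(g-m)(g'-m)\le\sum_{j=1}^kC_0n\delta^2\vol\big(S(x_j,\delta)\cap D\big).
\]
Given $g'$, the summands are independent and lie in $[0,a]$. By \eqref{eq:spread} each has mean at most $a(k+1)/\Lambda$. Using \eqref{eq:chi} and $e^t\le1+te^a$ on $[0,a]$, we get
\begin{equation}\label{eq:chimix}
1+\chi^2\le\big(1+ae^a(k+1)/\Lambda\big)^k\le\exp(2\Lambda^{-1/4}).
\end{equation}

Next consider the data-dependent set $W=\{x\in F:\sup\CB(x)<m(x)+\delta\}$ and the event
\[
\mathcal E=\{x_0\in W,\ x_1\notin W,\dots,x_k\notin W\}.
\]
The law $Q^+$ is invariant under permutations of $x_0,\dots,x_k$, so $Q^+(\mathcal E)\le1/(k+1)$. Since $0\le g^+-g\le\delta\I_{S(x_0,\delta)}$, the Cauchy--Schwarz inequality and \eqref{eq:chi} give
\[
Q(\mathcal E)^2\le e^aQ^+(\mathcal E)\le\Lambda^{-1/8}.
\]
Under $Q$ the point $x_0$ is independent of everything else. If the band covers $g$, then none of $x_1,\dots,x_k$ lies in $W$. Therefore
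\[
Q(\mathcal E)\ge\tfrac12\big(Q(\vol W\ge\tfrac12\vol F)-\beta\big).
\]
For large $\Lambda_0$, the last two displays and \eqref{eq:chimix} imply $P_m(\vol W\ge\frac12\vol F)\le\frac12$. With $P_m$-probability at least $\frac12-\beta$ the band thus covers $m$ and $\vol(F\setminus W)\ge\frac12\vol(F)$. In that case $|\CB(x)|\ge\delta$ on $F\setminus W$.
\end{proof}

\begin{lem}\label{lem:spread}
Grant Assumption~\ref{ass:h}(a). If $0<v<\vol(F)$ and $\vol S(x,2\delta)\le v$ for all $x\in F$, then \eqref{eq:spread} holds with $\Lambda=p^{-1}(\vol(F)/v)^{1/(p+1)}$.
\end{lem}

\begin{proof}
Let $\tau=(v/\vol F)^{1/(p+1)}$ and $S_\tau(x)=x+(1-\tau)(S(x,\delta)-x)$. By \eqref{eq:additive} we have $S_\tau(x)\subseteq S(x,\delta)$, and the difference has volume at most $p\tau v$.

Fix $z\in\X$ and suppose that $F_z=\{x\in F:z\in S_\tau(x)\}$ contains a point $x_0$. For any $x\in F_z$ the point $y=z+\frac\tau{1-\tau}(z-x)$ lies in $S(x,\delta)$, and $z\in[x,y]$. Hence $d(z,y)\le\delta$ by \eqref{eq:additive}, and $y\in S(x_0,2\delta)$ by \eqref{eq:triangle}. The map $x\mapsto y$ multiplies volumes by at least $\tau^p$, so $\vol(F_z)\le\tau^{-p}v=\tau\vol(F)$. By Fubini's theorem the left-hand side of \eqref{eq:spread} is at most $p\tau v+\tau\vol(D)$.
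\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\CB$ be a competitor and $F_t=\{\omega>t\}$ for $t>0$. On $F_t$ we have $m(x)+t<B$ and $s(\vol S(x,t))>t$.

Let $q<2$ and $\theta=(2+q)/4\in(q/2,1)$. For $t>n^{-1/2}$ define $v_t$ by $s(v_t)=t$. Then $\vol S(x,t)\le v_t$ on $F_t$. Suppose that $\vol(F_t)\ge v_t^\theta$, and put $\delta=\eta t$ with $\eta\le1/2$. Lemma~\ref{lem:spread} gives \eqref{eq:spread} for $F_t$ with
\[
\Lambda\ge p^{-1}v_t^{-(1-\theta)/(p+1)},\qquad\text{while}\qquad n\delta^2v_t=\eta^2\log(e/v_t).
\]
So Lemma~\ref{lem:mixture} applies whenever $v_t\le v_*$, where $v_*$ and $\eta$ are sufficiently small constants. Whether or not $\vol(F_t)\ge v_t^\theta$, we obtain for all $t\ge t_*=s(v_*)\asymp n^{-1/2}$ that
\[
\vol(F_t)\lesssim E_m\vol\{x:|\CB(x)|\ge\eta t\}+v_t^\theta.
\]
From $v_t\ge1/(nt^2)$ we get $v_t\le\log(ent^2)/(nt^2)$. As $2\theta>q$, it follows that $\int_{t_*}^\infty t^{q-1}v_t^\theta\,dt\lesssim n^{-q/2}$. Therefore
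\[
\int\omega^q=\int_0^\infty qt^{q-1}\vol(F_t)\,dt\lesssim E_m\int|\CB(x)|^q\,dx+n^{-q/2},
\]
and \eqref{eq:parametric} completes the proof for $q<2$.

For $q\ge2$ let $x\in F_t$ and $v=\vol S(x,t)$. If $v\le1/n$, then $nt^2v\le4B^2$. Otherwise $nt^2v\le\log(e/v)\le\log(en)$. Hence \eqref{eq:twopoint} applies to the function \eqref{eq:bump} with $\delta=\eta t(\log(en))^{-1/2}$ and a small constant $\eta$. Letting $t\uparrow\omega(x)$ gives $\omega(x)^q\lesssim(\log(en))^{q/2}E_m|\CB(x)|^q$, and we integrate over $x$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:holder}}

In view of \eqref{eq:parametric}, \eqref{eq:range} and $|\CB_n(x)|\le2B$, we may assume that $n$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Let $t=(\log n/n)^{1/(2\alpha+p)}$. The convex set $x+t(\X-x)\subseteq\X$ has volume $t^p$, and $d(x,\cdot)\lesssim t^\alpha$ on it. Thus $\rho^\pm\lesssim t^\alpha$ by \eqref{eq:john}, and Proposition~\ref{prop:upper} gives $\E\int|\CB_n|^q\lesssim t^{q\alpha}$. Since $\CB_n$ is a competitor, also $R_{n,q}(m)\lesssim t^{q\alpha}$.

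For the converse let $\delta=\eta t^\alpha\le B$ and define $r$ by $L(2-2^\alpha)r^\alpha=2\delta$. Let $F^\pm$ be the set of all $x$ such that $\pm m(x)+\delta\le B$ and $S^\pm(x,\delta)$ lies in the closed ball of radius $r$ around $x$. We claim that $F^+\cup F^-=\X$.

Let $z\in S^+(x,\delta)$ and $z'\in S^-(x,\delta)$ have distances $a$ and $a'$ from $x$. Then $m(z')-m(z)\ge L(a^\alpha+a'^\alpha)-2\delta$, so that
\[
2\delta\ge L\big(a^\alpha+a'^\alpha-(a+a')^\alpha\big)\ge L(2-2^\alpha)\min\{a,a'\}^\alpha.
\]
Hence one of the sets $S^\pm(x,\delta)$ lies in the ball. This proves the claim if $|m(x)|\le B-\delta$. If $m(x)>B-\delta$, every $z'\in S^-(x,\delta)$ satisfies $L\|z'-x\|^\alpha\le\delta+m(z')-m(x)\le2\delta$, and so $x\in F^-$. The remaining case is symmetric.

We may thus assume $\vol(F^+)\ge1/2$. With $v=\kappa_pr^p$, Fubini's theorem gives \eqref{eq:spread} for $F^+$ and $\Lambda=1/(2v)$. Here $\log\Lambda\gtrsim\log n$ and $n\delta^2v\asymp\eta^{2+p/\alpha}\log n$. For small $\eta$, Lemma~\ref{lem:mixture} yields $R_{n,q}(m)\gtrsim\delta^q$.
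\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Fix $x$, let $\delta\le1$, and put $\ell=\ell(x,\delta)$ and $u(\delta)=\ell^{(p+1)/2}\delta^{(p-1)/2}$. We use two geometric facts.

\emph{Both sets $S^\pm(x,2\delta)$ contain a convex set of volume $\gtrsim u(\delta)$.} Take $z\in S^+(x,\delta)$ with $a=\|z-x\|\ge\ell/2$, and let $J$ be the middle third of $[x,z]$. If $y\in\X$ has distance $e$ from $J$, then $\|x-y\|+\|y-z\|\le a+3e^2/a$. Hence
\[
d(x,y)\le d(x,y)+d(y,z)\le\delta+3Le^2/a.
\]
Let $O\subseteq\X$ be a fixed ball and $t=c\sqrt{a\delta}$ with a small constant $c$. The convex set $(1-t)J+tO$ lies in $\X$ and within distance $t\diam(\X)$ of $J$. It is therefore contained in $S^+(x,2\delta)$, and its volume is $\gtrsim at^{p-1}\gtrsim u(\delta)$. The other sign is symmetric.

\emph{One of the sets $S^\pm(x,\delta)$ has volume $\lesssim u(\delta)$.} Suppose $\ell=\ell^+(x,\delta)$, and fix $z'\in S^-(x,\delta)$ with $a'=\|z'-x\|\ge\ell/2$. Let $z\in S^+(x,\delta)$ and $a=\|z-x\|\le\ell$. Then $L\|z-z'\|\ge m(z')-m(z)\ge L(a+a')-2\delta$. For the angle $\varphi$ between $z-x$ and $x-z'$ this gives
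\[
2aa'(1-\cos\varphi)=(a+a')^2-\|z-z'\|^2\le4\delta(a+a')/L.
\]
Thus $(a\sin\varphi)^2\le2a^2(1-\cos\varphi)\le12\delta\ell/L$. So $S^+(x,\delta)$ lies in a cylinder of length $2\ell$ and radius $(12\delta\ell/L)^{1/2}$.

For $\delta=2w_n(x)$ we have $n\delta^2u(\delta)\ge\log n$, and in particular $u(\delta)\ge1/n$. The first fact and \eqref{eq:john} give $\rho^\pm(x)\lesssim w_n(x)$. Proposition~\ref{prop:upper} yields both upper bounds.

For $\delta=w_n(x)/2$ we have $n\delta^2u(\delta)<\log n$. Since $p\ge2$, \eqref{eq:range} shows that $u(\delta)$ is bounded by a negative power of $n$. By the second fact, one of the two signs satisfies
\[
s\big(\vol S^\pm(x,\delta)\big)\gtrsim\big(\log n/(nu(\delta))\big)^{1/2}\ge\delta.
\]
As $|m|\le B/2$, this implies $\omega^+(x)+\omega^-(x)\gtrsim w_n(x)$. Proposition~\ref{prop:lower} gives $R_{n,1}(m)\gtrsim\int w_n$.

Finally let $\delta'=\eta(\log n)^{-2/(p+3)}\delta$ with $\eta\le1$. Monotonicity of $\ell(x,\cdot)$ gives $n\delta'^2u(\delta')\le\eta^{(p+3)/2}$. For small $\eta$, the second fact allows us to apply \eqref{eq:twopoint} to the perturbation \eqref{eq:bump} of height $\delta'$, or to its downward counterpart. This proves the last assertion.
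\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:distance}]
By definition $w_n(x)\le(\log n/n)^{2/(p+3)}\ell(x,0)^{-(p+1)/(p+3)}$. In view of Theorem~\ref{thm:lip}, \eqref{eq:range} and $(p+1)/(p+3)<1$, it suffices to show
\[
\vol\{x\in\X:\ell(x,0)<t\}\lesssim t\log(1/t)\qquad\text{for }0<t\le1/2.
\]
Write $D=\dist(\cdot,Z)$. The points of $\X$ within distance $2t$ of $Z$ or of $\partial\X$ have volume $\mathcal O(t)$, and we discard them. For the others, moving towards a nearest point of $Z$ shows $\ell^+(x,0)\ge t$.

Let $\pi(y)$ be a Borel choice of a point of $Z$ nearest to $y$. It satisfies $\langle\pi(y)-\pi(y'),y-y'\rangle\ge0$. For $r=2^jt$ with $j\ge2$, put $\tau=2t/r$ and $\Psi(y)=y+\tau(\pi(y)-y)$. Then $\|\Psi(y)-\Psi(y')\|\ge(1-\tau)\|y-y'\|$, and $\Psi$ maps $Z_r=\{D\le r\}$ into itself. For bounded $r$ it follows that
\[
\vol\big(Z_r\setminus\Psi(Z_r)\big)\le\big(1-(1-\tau)^p\big)\vol(Z_r)\lesssim t.
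\]
If a retained point $x=\Psi(y)$ satisfies $D(x)>r/2$, then $D(y)-D(x)=\|y-x\|=\tau D(y)\ge t$. The part of $[x,y]$ within distance $t$ of $x$ lies in $\X$, so $\ell^-(x,0)\ge t$. Summing over the $\mathcal O(\log(1/t))$ layers $\{r/2<D\le r\}$ that meet $\X$ proves the claim.
\end{proof}

\appendix

\section{Failure of pointwise optimality}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The cone $K$ is self-dual. Hence the constraint says that $m(x)\le m(z)$ whenever $z-x\in K$. For a small constant $\eta>0$ put $\zeta=(\eta/n)^{2/3}$, $M=\lfloor\zeta^{-1/4}\rfloor$ and $k=\lfloor M^{1/2}\rfloor\asymp n^{1/12}$. Let $e_1,\dots,e_M$ be equally spaced unit vectors in $\R^2$ and
\[
D_j=\{(t,y)\in K\cap\X:t-\langle e_j,y\rangle\le\zeta\}.
\]
The sections of $D_j$ are circular caps, and integrating their areas gives $\vol(D_j)\asymp\zeta^{3/2}=\eta/n$. The part with $t>1/4$ has volume of the same order. A point in two of the sets satisfies $t(1-\cos(\pi/M))\le\zeta$, that is, $t\lesssim\zeta^{1/2}$. All overlaps together thus have volume $\lesssim\eta/n$.

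For $J\subseteq\{1,\dots,M\}$ with $k$ elements let $D_J=\bigcup_{j\in J}D_j$, and define on $\X$
\[
m_J=\I_{K\setminus D_J}-\I_{-(K\setminus D_J)},\qquad g=\I_K-\I_{(-K)\setminus\{0\}}.
\]
These functions belong to $\M$, because $t-\langle e_j,y\rangle$ increases in the directions of $K$. Let $\M_n$ be the set of all $m_J$.

(i) Every function in $\M$ is at least as large on $D_J$ as at $0$, and at most as large on $-D_J$. Take the one-sided Gaussian confidence bounds of level $1-\beta/2$ from the sample means on $D_J$ and $-D_J$, with a trivial bound for an empty cell. Intersected with $[-1,1]$, they form an interval which is honest at $0$. Using $[-1,1]$ at all other points gives a competitor. Since $m_J=0$ on $\pm D_J$ and $n\vol(D_J)\gtrsim\eta k$, its expected length at $0$ under $m_J$ is $\lesssim(\eta k)^{-1/2}\lesssim n^{-1/24}$.

(ii) Let $\bar P$ be the uniform mixture of the $P_{m_J}$, and let $J,J'$ be independent and uniform. Note that $|m_J-g|$ is the indicator of $D_J\cup(-D_J)$. The moment generating function of the hypergeometric variable $\#(J\cap J')$ is bounded by that of $\mathrm{Bin}(k,k/M)$. So \eqref{eq:chi} gives, with an absolute constant $C$,
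\[
1+\chi^2(\bar P,P_g)\le\E\exp\big(C\eta(1+\#(J\cap J'))\big)\le\exp\big(C\eta+e^{C\eta}-1\big).
\]
For small $\eta$ the total variation distance of $\bar P$ and $P_g$ is at most $\frac12-\beta$. As $m_J(0)=0$ and $g(0)=1$, the interval $I$ contains both $0$ and $1$ with $\bar P$-probability at least $\frac12-\beta$.
\end{proof}

\section{A maximal inequality for the cell averages}

Let $x_1,\dots,x_n\in\R^p$ be fixed. Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\E\xi_i^2\le b^2$ and $|\xi_i|\le2\tau$. Consider $Z=\max_A|\sum_{i:x_i\in A}\xi_i|$, where $A$ runs over a family of ellipsoids that each contain at most $N$ of the points. Let $Z'$ be the same maximum with $\xi_i$ multiplied by independent random signs. Put $R^2=\max_A\sum_{i:x_i\in A}\xi_i^2$ and $F^2=\sum_i\xi_i^2$. We use three standard facts, with constants depending only on $p$.
\begin{itemize}
\item[(1)] Symmetrization and contraction \citep[Lemma~6.3 and Theorem~4.4]{LT} give $\E Z\asymp\E Z'$ and $\E R^2\lesssim Nb^2+\tau\E Z'$.
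\item[(2)] Ellipsoids form a VC class. For every probability measure $Q$, their covering numbers in $L^2(Q)$ at radius $u\le1$ are therefore at most $(C/u)^C$. Dudley's bound with $Q$ proportional to $\sum_i\xi_i^2\delta_{x_i}$ gives $\E[Z'|\xi]\lesssim R\sqrt{\log(eF^2/R^2)}$ \citep[Theorem~2.6.4 and Corollary~2.2.8]{VW}.
\item[(3)] Talagrand's inequality in the form of \citet{KR} gives $\P\big(Z>C(\E Z+b\sqrt{Nu}+\tau u)\big)\le e^{-u}$ for all $u>0$.
\end{itemize}

\begin{lem}\label{lem:noise}
Under \eqref{eq:model} and $|m|\le B$, the bound \eqref{eq:T} holds conditionally on $X_1,\dots,X_n$.
\end{lem}

\begin{proof}
Condition on the design and consider the cells with $j_A=j$. They satisfy $N/2<N_A\le N$ for $N=2^{-j}n$. They share the value $s_A=\sqrt{(j+1)/N}$ and the truncation level $\tau=b/s_A$. Since $\E[Y_i^2|X_i]\le b^2$ and $|y-[y]_\tau|\le y^2/\tau$, truncation changes each conditional mean by at most $bs_A$.

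Apply the facts above to $\xi_i=[Y_i]_\tau-\E[[Y_i]_\tau|X_i]$. The inequality $\log(ey)\le j+2^{-j}y$ shows $R^2\log(eF^2/R^2)\le jR^2+2^{-j}F^2$. By (1), (2) and Jensen's inequality,
\[
(\E Z)^2\lesssim j\,\E R^2+Nb^2\lesssim(j+1)Nb^2+j\tau\E Z.
\]
Hence $\E Z\lesssim b\sqrt{N(j+1)}=Nbs_A$. Now (3) with $u=t+j+1$ shows that $Z\lesssim Nbs_A(1+t)$, except on an event of probability at most $e^{-t-j-1}$. Dividing by $N_A>N/2$ and summing these probabilities over $j\ge0$ proves the lemma.
\end{proof}

\end{document}
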